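# Sparsification at Exact Rank and Length–Width Inequalities Beyond Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear-sized spectral sparsifiers keep $O(n)$ out of $m$ vectors in $\mathbb R^n$. We study the limit in which exactly $n$ vectors are kept. Goreinov, Tyrtyshnikov and Zamarashkin conjectured in 1997 that one can do so while losing a factor of only $m$ in the spectrum. The classical bound is of order $n(m-n)$.

We prove a sharp one-direction form of this conjecture for every real matrix of every rank. It extends the length–width inequality of Moore and Shannon from graphs to arbitrary real linear systems, in every $\ell_p$ norm. The inequality is false over $\mathbb C$. As an application, we prove the conjecture up to a constant factor for balanced recursive compositions of arbitrary real pieces of bounded size. The proof minimizes a weighted $\ell_1$ regularizer whose weights are chosen by a fixed-point argument. We do not settle the conjecture in general.

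## 1 Introduction

Consider a decomposition $I=\sum_{i=1}^m v_iv_i^T$ in $\mathbb R^n$, and write $A_B=\sum_{i\in B}v_iv_i^T$. Batson, Spielman and Srivastava [BSS14] showed that $O(n)$ reweighted terms approximate this sum. Allen-Zhu, Liao and Orecchia [ALO15] derived that result from the choice of a regularizer.

Potential-function arguments of this kind need more vectors than dimensions. With $|B|=n+r$ and $1\le r\le n$, they give $\lambda_{\min}(A_B)=\Omega(r^2/nm)$ [AB13]. At $r=0$, the classical tool is a basis of maximum volume, which gives $\lambda_{\min}(A_B)\ge 1/(n(m-n)+1)$ [HP92, GTZ97]. A much stronger bound has been conjectured.

**Conjecture (GTZ [GTZ97]).** *There is always a set $B$ of $n$ indices with $A_B\succeq \frac1m I$.*

Sengupta and Pautov [SP26] recently proved the case $n=2$; see also [Sun26]. The conjecture is open for $3\le n\le m-3$ once $m\ge 8$ [Piv27]. It fails for complex vectors already when $n=2$ [Nes26], so any proof has to use the real field.

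Our main result is a consequence of the conjecture that we prove unconditionally, in every dimension and with the exact constant.

**Theorem 1.** *Let $I=\sum_{i=1}^m v_iv_i^T$ in $\mathbb R^n$, and let $u$ be a unit vector. There are linearly independent subfamilies indexed by $B$ and $B'$, with $|B|=n$ and $|B'|=n-1$, such that*
$$u^TA_B^{-1}u\ \le\ m\cdot \operatorname{dist}\big(u,\operatorname{span}\{v_i:i\in B'\}\big)^2 .$$
*For every $m$, the factor $m$ is best possible.*

In other words, either some basis represents $u$ cheaply, or some hyperplane spanned by the vectors stays far from $u$. Maximum volume gives the same statement with $n(m-n+1)$ in place of $m$. Theorem 1 therefore makes the same quadratic-to-linear improvement that the conjecture asks for.

Theorem 1 is a special case of an inequality about sparse solutions of linear systems. Let $L\subset\mathbb R^m$ be a nonempty affine subspace with $0\notin L$. Its *dual* is
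$$L^*=\{y\in\mathbb R^m:\langle x,y\rangle=1\text{ for all }x\in L\}.$$
A point of an affine subspace is *basic* if no other point of the subspace is supported inside its support. For example, if $L$ is the set of unit $s$–$t$ flows in a graph, then the basic points of $L$ are paths and those of $L^*$ are minimal cuts.

**Theorem 2.** *Let $1\le p<\infty$ and $l_1,\dots,l_m>0$. There are a basic point $x\in L$ and a random basic point $y\in L^*$ such that*
$$\Big(\sum_{j=1}^m l_j|x_j|^p\Big)\cdot \mathbb E|y_i|^p\le l_i\qquad\text{for every } i .$$
*Consequently, for all $w_1,\dots,w_m\ge0$,*
$$\Big(\min_{x\in L\text{ basic}}\sum_i l_i|x_i|^p\Big)\Big(\min_{y\in L^*\text{ basic}}\sum_i w_i|y_i|^p\Big)\le\sum_i l_iw_i. \tag{1.1}$$

### 1.1 Length–Width Inequalities

**Previous Work.** Moore and Shannon [MS56] observed that, in a graph, the length of a shortest $s$–$t$ path times the size of a minimum $s$–$t$ cut is at most the number of edges. Duffin [Duf62] and Lehman [Leh79] developed weighted forms. Fulkerson [Ful68] extended the inequality to real subspaces, which is the case $p=1$ of (1.1).

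In a graph every basic point has entries in $\{0,\pm1\}$, so $p$ plays no role. For general matrices and $p>1$ there is a new obstacle. The minimizer of $\|x\|_p$ over $L$ is usually dense, and convex duality no longer produces basic points.

| Source | General real matrices? | Norms | Resulting bound on $\lVert x\rVert_2^2\lVert y\rVert_2^2$ |
|---|---|---|---|
| [MS56, Duf62] | no | all | $m$ |
| [Ful68] | yes | $\ell_1$ | $m^2$ |
| maximum volume | yes | $\ell_\infty$ | $n(m-n+1)$ |
| **this paper** | yes | all $\ell_p$, $p\ge 1$ | $m$ |

Table 1: Length–width inequalities for basic points.

**Our Approach.** We keep a weighted $\ell_1$ regularizer, because it has basic minimizers, and we let its weights depend on thresholds $\lambda_1,\dots,\lambda_m$. An $\ell_1$ bound turns into an $\ell_p$ bound as soon as $|x_i|\le\lambda_i$ and $|y_i|\le1/\lambda_i$ for all $i$.

A large $x_i$ calls for raising $\lambda_i$, and a large $y_i$ calls for lowering it. The key observation is that these two demands never occur together. Complementary slackness makes every product $x_jy_j$ nonnegative, and these products sum to one. Brouwer's theorem then supplies thresholds at which neither demand occurs. The argument is existential, and we do not obtain a polynomial-time algorithm.

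### 1.2 Extensions

**Recursive Compositions.** A natural way to search for a counterexample to GTZ is to substitute a small configuration into itself repeatedly, in the way series–parallel graphs are built. A constant loss per level would then become polynomial. Because (1.1) has constant exactly one, no such amplification occurs over the reals.

Section 6 defines *$(c,\theta)$-composed* subspaces. They are built along a tree from series connections, parallel connections and arbitrary real pieces on at most $c$ coordinates. Each child holds at most a $\theta$ fraction of its parent's coordinates.

**Theorem 3.** *For every $c$ and every $\theta<1$ there is a constant $C$ with the following property. If the columns of $U\in\mathbb R^{m\times n}$ form an orthonormal basis of a $(c,\theta)$-composed subspace, then $U$ has an $n\times n$ submatrix $U_B$ with $\|U_B^{-1}\|\le C\sqrt m$.*

The GTZ conjecture is the same bound with $C=1$ for all subspaces. Theorem 3 does not assume that the pieces satisfy the conjecture, and $C$ does not depend on their entries.

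## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $y_S$ for the restriction of $y$ to the coordinates in $S$. We say that $\hat z$ *conforms* to $z$ if $\hat z_iz_i>0$ whenever $\hat z_i\ne0$.

A basic point is determined by its support, so an affine subspace has finitely many basic points. The dual $L^*$ is again a nonempty affine subspace that misses the origin.

We use two classical facts, whose proofs appear in Appendix A. The first is conformal decomposition [Roc69].

**Lemma 2.1.** *For every point $z$ of an affine subspace there is a random basic point $\hat z$ of that subspace which conforms to $z$ and satisfies $\mathbb E|\hat z_i|\le|z_i|$ for all $i$.*

**Regularizers and Certificates.** For $\omega\in(0,\infty)^m$, let
$$\mathsf{OPT}(\omega)=\min_{x\in L}\sum_i\omega_i|x_i|>0 .$$
By Lemma 2.1 the minimum is attained at a basic point. Hence $\mathsf{OPT}$ is a minimum of finitely many linear functions and is continuous. A *certificate* for $\omega$ is a point $y\in L^*$ with $|y_i|\le\omega_i/\mathsf{OPT}(\omega)$ for all $i$.

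**Lemma 2.2.** *Every $\omega$ has a certificate. If $x$ is any minimizer and $y$ is any certificate for $\omega$, then $x$ conforms to $y$.*

**Matrix Form.** Let $V\in\mathbb R^{n\times m}$ have rank $n$ and columns $v_i$, and let $u\neq0$. Then
$$L=\{x:Vx=u\}\qquad\text{has dual}\qquad L^*=\{V^Th:\langle h,u\rangle=1\}. \tag{2.1}$$
A point $x\in L$ is basic exactly when the columns in its support are linearly independent.

A point $V^Th\in L^*$ is basic exactly when $u$ and the columns orthogonal to $h$ together span $\mathbb R^n$. Equivalently, $h$ is orthogonal to $n-1$ linearly independent columns.

## 3 Choosing the Regularizer by a Fixed Point

The next theorem is our main tool. It allows the weights to depend on the thresholds in any continuous way.

**Theorem 3.1.** *Let $\omega:(0,\infty)^m\to(0,\infty)^m$ be continuous, and let $\varepsilon>0$. There is $\lambda\in(0,\infty)^m$ such that:*

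- *every basic minimizer $x$ for $\omega(\lambda)$ satisfies $|x_i|<\lambda_i$ for all $i$;*
- *every basic $\hat y\in L^*$ that conforms to a certificate for $\omega(\lambda)$ satisfies $|\hat y_i|<(1+\varepsilon)/\lambda_i$ for all $i$.*

*Proof.* Fix $R>1$ larger than the absolute value of every entry of every basic point of $L$ and of $L^*$. Let $\Omega=[1/R,R]^m$.

Let $P_i\subseteq\Omega$ be the set of $\lambda$ at which the first conclusion fails in coordinate $i$. Let $Q_i\subseteq\Omega$ be the *closure* of the set of $\lambda$ at which the second conclusion fails in coordinate $i$.

The set $P_i$ is closed. Indeed, it is the union, over the finitely many basic $x\in L$, of the closed sets
$$\Big\{\lambda\in\Omega:\ \sum_j\omega_j(\lambda)|x_j|=\mathsf{OPT}(\omega(\lambda)),\ \ \lambda_i\le|x_i|\Big\}.$$
By the choice of $R$,
$$\lambda_i<R\ \text{ on }P_i,\qquad\qquad \lambda_i\ge(1+\varepsilon)/R>1/R\ \text{ on }Q_i. \tag{3.1}$$

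**The sets $P_i$ and $Q_i$ are disjoint.** Suppose that $\lambda$ lies in both. Take a basic minimizer $x$ for $\omega(\lambda)$ with $|x_i|\ge\lambda_i$.

Take also points $\lambda^t\to\lambda$, certificates $y^t$ for $\omega(\lambda^t)$, and basic points $\hat y^t\in L^*$ that conform to $y^t$ and satisfy $|\hat y^t_i|\ge(1+\varepsilon)/\lambda_i^t$. The $y^t$ are bounded, and there are finitely many basic points. After passing to a subsequence, we may assume that $y^t\to y$ and that $\hat y^t=\hat y$ for all $t$.

By continuity, $y$ is a certificate for $\omega(\lambda)$, and $|\hat y_i|\ge(1+\varepsilon)/\lambda_i$. Lemma 2.2 gives $x_jy_j>0$ on the support of $x$. For large $t$ we therefore have $x_jy^t_j>0$ on that support. Since $\hat y$ conforms to $y^t$, it follows that $x_j\hat y_j\ge0$ for every $j$. Thus
$$1=\langle x,\hat y\rangle\ge|x_i|\,|\hat y_i|\ge1+\varepsilon ,$$
a contradiction.

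**Some $\lambda$ avoids all of these sets.** Since $P_i$ and $Q_i$ are disjoint and closed, there is a continuous $\phi_i:\Omega\to[-1,1]$ equal to $1$ on $P_i$ and to $-1$ on $Q_i$. Define $F:\Omega\to\Omega$ by
$$F_i(\lambda)=\min\big\{R,\ \max\{1/R,\ \lambda_i+\phi_i(\lambda)\}\big\}.$$
By (3.1), we have $F_i(\lambda)>\lambda_i$ on $P_i$ and $F_i(\lambda)<\lambda_i$ on $Q_i$. Brouwer's theorem gives a fixed point of $F$, and this point lies in no $P_i$ and no $Q_i$. $\square$

## 4 Warm-Up: The Two Endpoint Norms

We first recall the classical arguments for $p=1$ and $p=\infty$, with unit weights.

**The case $p=1$.** Take a basic minimizer $x$ for $\omega=\mathbf 1$. Round a certificate to a random basic point $y$ by Lemma 2.1. Then $\|x\|_1=\mathsf{OPT}$ and $\mathbb E\|y\|_1\le m/\mathsf{OPT}$. Some outcome therefore has $\|x\|_1\|y\|_1\le m$.

**The case $p=\infty$.** In the notation of (2.1), choose $B$ of size $n$ to maximize $\Delta=|\det V_B|$. Choose $B'$ of size $n-1$ to maximize $\Delta'=|\det[V_{B'},u]|$.

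By Cramer's rule, the point $x\in L$ supported on $B$ has $\|x\|_\infty\le\Delta'/\Delta$. The point $y\in L^*$ that vanishes on $B'$ has entries $y_j=\det[V_{B'},v_j]/\det[V_{B'},u]$, so $\|y\|_\infty\le\Delta/\Delta'$. Hence $\|x\|_\infty\|y\|_\infty\le1$. Counting nonzero entries gives
$$\|x\|^2\|y\|^2\le n(m-n+1).$$

If one pair satisfied both endpoint bounds, we would get $\|x\|^2\|y\|^2\le m$. However, the two arguments select unrelated pairs, and an average of basic points is not basic. Theorem 3.1 instead supplies both kinds of control for a single pair, in rescaled coordinates.

## 5 The Length–Width Inequality for All Norms

*Proof of Theorem 2.* Fix $\varepsilon>0$ and apply Theorem 3.1 with
$$\omega_i(\lambda)=l_i\lambda_i^{p-1}.$$
Let $\lambda$ be the resulting thresholds, and write $\mathsf{OPT}=\mathsf{OPT}(\omega(\lambda))$.

**Bounding the length.** Let $x$ be a basic minimizer. Since $|x_j|\le\lambda_j$ and $p\ge1$,
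$$\sum_jl_j|x_j|^p\le\sum_jl_j\lambda_j^{p-1}|x_j|=\mathsf{OPT}. \tag{5.1}$$

**Bounding the width.** Apply Lemma 2.1 to a certificate, and let $y$ be the resulting random basic point of $L^*$. Every outcome satisfies $|y_i|\le(1+\varepsilon)/\lambda_i$. Therefore
$$\mathbb E|y_i|^p\le\Big(\frac{1+\varepsilon}{\lambda_i}\Big)^{p-1}\mathbb E|y_i|\le\Big(\frac{1+\varepsilon}{\lambda_i}\Big)^{p-1}\frac{l_i\lambda_i^{p-1}}{\mathsf{OPT}}=\frac{(1+\varepsilon)^{p-1}\,l_i}{\mathsf{OPT}}. \tag{5.2}$$

Multiplying (5.1) and (5.2) proves the first claim up to a factor $(1+\varepsilon)^{p-1}$. The point $x$ ranges over a finite set, and the law of $y$ ranges over a compact simplex. Letting $\varepsilon\to0$ along a subsequence removes this factor.

To obtain (1.1), multiply the $i$-th inequality by $w_i$ and sum over $i$. $\square$

*Proof of Theorem 1.* Use (2.1), where now $VV^T=I$. Inequality (1.1) with $p=2$ and unit weights gives basic points $x$ and $y=V^Th$ with $\|x\|^2\|y\|^2\le m$.

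Extend the support of $x$ to a basis $B$. Then $\|x\|^2=\|V_B^{-1}u\|^2=u^TA_B^{-1}u$.

Let $B'$ index $n-1$ independent columns orthogonal to $h$. The distance from $u$ to their span is $\langle u,h\rangle/\|h\|=1/\|y\|$. This proves the inequality. Its optimality is shown in Appendix B. $\square$

## 6 Exact-Rank Sparsification of Composed Subspaces

A *piece* is a pair $(E,\pi)$, where $E\subseteq\mathbb R^s$ is a linear subspace and $\pi$ is a nonzero linear functional on $E$. Two pieces have special names:

- the *series* piece is $E=\mathbb R^s$ with $\pi(\eta)=\sum_a\eta_a$;
- the *parallel* piece is $E=\operatorname{span}(\mathbf 1)$ with $\pi(t\mathbf 1)=t$.

Substituting pieces $(E_a,\pi_a)$, $a\in[s]$, into $(E,\pi)$ produces the piece
$$\widehat E=\Big\{(y^1,\dots,y^s)\in\bigoplus_aE_a:\ \big(\pi_a(y^a)\big)_a\in E\Big\},\qquad \widehat\pi(y)=\pi\Big(\big(\pi_a(y^a)\big)_a\Big).$$
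Each $\pi_a$ is onto, so
$$\dim\widehat E=\dim E+\sum_a(\dim E_a-1). \tag{6.1}$$

A subspace is *$(c,\theta)$-composed* if it is obtained by such substitutions along a rooted tree with these properties:

- Each leaf is the one-coordinate piece $(\mathbb R,\mathrm{id})$.
- Each internal node is a series piece, a parallel piece, or an arbitrary piece on at most $c$ coordinates.
- Each child has at most $\theta$ times as many leaves as its parent.

The bases given by Theorem 2 may be badly conditioned in directions that $\pi$ does not see. For pieces of bounded size, we can repair this at a small cost.

**Lemma 6.1.** *For every $c$ there is $A\ge1$ such that the following holds for all $\varepsilon\in(0,1]$, with $K=(2/\varepsilon)^A$. Let $(E,\pi)$ be a series piece, a parallel piece, or a piece on at most $c$ coordinates. Given $\alpha_a,\beta_a>0$, put*
$$\kappa=\sum_a\alpha_a^2\beta_a^2,\qquad [\eta]_S^2=\sum_{a\in S}\frac{\eta_a^2}{\alpha_a^2},\qquad N(\eta)^2=\sum_a\beta_a^2\eta_a^2 .$$
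*There are sets $B,B'$ of sizes $\dim E$ and $\dim E-1$, and numbers $\alpha,\beta>0$ with $\alpha^2\beta^2\le(1+\varepsilon)\kappa$, such that every $\eta\in E$ satisfies*
$$|\pi(\eta)|\le\alpha[\eta]_B,\qquad N(\eta)\le K\sqrt\kappa\,[\eta]_B,\qquad N(\eta)\le\beta|\pi(\eta)|+K\sqrt\kappa\,[\eta]_{B'} .$$

*Proof.* **Series and parallel pieces.** For a parallel piece, let $a_0$ minimize $\alpha_a$. Take $B=\{a_0\}$, $B'=\emptyset$, $\alpha=\alpha_{a_0}$ and $\beta^2=\sum_a\beta_a^2$.

For a series piece, let $a_0$ minimize $\beta_a$. Take $B=[s]$, $B'=[s]\setminus\{a_0\}$, $\alpha^2=\sum_a\alpha_a^2$ and $\beta=\beta_{a_0}$. By Cauchy–Schwarz,
$$N\big(\eta-\pi(\eta)e_{a_0}\big)^2\le(\kappa+\alpha^2\beta^2)[\eta]_{B'}^2.$$
In both cases $\alpha^2\beta^2\le\kappa$, and the three inequalities hold with $K=2$.

**Pieces of bounded size.** By rescaling the coordinates, the vector $(\beta_a)$ and the functional $\pi$, we may assume that all $\alpha_a=1$, that $\kappa=1$, and that $\pi$ has norm one on $E$. If we also allow $\beta_a=0$, the triples $(E,\pi,(\beta_a))$ form a compact set.

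Fix such a triple. Write $E=\{V^Th\}$ and $\pi(V^Th)=\langle h,u\rangle$ as in (2.1). Theorem 2 gives basic points $x,y$ with $\|x\|^2N(y)^2\le1$.

Let $B$ index a basis of columns that contains the support of $x$. Let $B'$ index $\dim E-1$ independent columns on which $y$ vanishes. The maps $\eta\mapsto\eta_B$ and $\eta\mapsto(\eta_{B'},\pi(\eta))$ are then invertible on $E$. So there are matrices $G,G'$ such that every $\eta\in E$ satisfies
$$\pi(\eta)=\langle x_B,\eta_B\rangle,\qquad \eta=G\eta_B,\qquad \eta=\pi(\eta)\,y+G'\eta_{B'} .$$

Keep $B$ and $B'$ fixed. Both maps stay invertible near the chosen triple, and these identities define $x,y,G,G'$ continuously there. On some neighborhood, therefore, $\|x\|^2N(y)^2<1+\varepsilon$ and the matrices $G,G'$ are bounded. Take $\alpha=\|x\|$ and $\beta=N(y)$, which are positive when all $\beta_a$ are. A finite subcover gives a finite $K$ that depends only on $c$ and $\varepsilon$.

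**Dependence on $\varepsilon$.** For fixed $c$, the assertion that $K$ is valid for $\varepsilon$ is a first-order statement over the reals. By the Tarski–Seidenberg theorem, the infimum of the valid $K$ is a semialgebraic function of $1/\varepsilon$. It is finite and nondecreasing. A semialgebraic function of one variable grows at most polynomially at infinity [BCR98, Section 2.6]. Hence $K=(2/\varepsilon)^A$ is valid for a large enough $A$. $\square$

*Proof of Theorem 3.* Call a piece $(E,\pi)$ *$(\alpha,\beta,\gamma)$-good* if there are sets $B,B'$ of sizes $\dim E$ and $\dim E-1$ such that every $y\in E$ satisfies
$$|\pi(y)|\le\alpha\|y_B\|,\qquad \|y\|\le\gamma\|y_B\|,\qquad \|y\|\le\beta|\pi(y)|+\gamma\|y_{B'}\| .$$
A leaf is $(1,1,1)$-good.

**One substitution.** Suppose that the children of a node are $(\alpha_a,\beta_a,\gamma_a)$-good, with sets $B_a,B_a'$. Apply Lemma 6.1 to the piece at this node, obtaining $B,B',\alpha,\beta$.

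For $S\in\{B,B'\}$, form $\widehat S$ by taking $B_a$ from each child $a\in S$ and $B'_a$ from each child $a\notin S$. By (6.1), the sets $\widehat B$ and $\widehat{B'}$ have the required sizes.

Let $y=(y^a)\in\widehat E$ and $\eta_a=\pi_a(y^a)$. Let $z_a$ be the norm of $y^a$ on its selected coordinates. Then $|\eta_a|\le\alpha_az_a$ for $a\in S$, and $\|y^a\|\le\beta_a|\eta_a|+\gamma_az_a$ for every $a$. Therefore
$$[\eta]_S\le\|y_{\widehat S}\|\qquad\text{and}\qquad\|y\|\le N(\eta)+\max_a\gamma_a\cdot\|y_{\widehat S}\| .$$
By Lemma 6.1, the composite piece is $(\alpha,\beta,\gamma)$-good with
$$\alpha^2\beta^2\le(1+\varepsilon)\kappa,\qquad\gamma=\max_a\gamma_a+K\sqrt\kappa,\qquad \kappa=\sum_a\alpha_a^2\beta_a^2. \tag{6.2}$$

**Summing over the levels.** At depth $j\ge0$, use $\varepsilon_j=(j+1)^{-2}$. Since $\prod_j(1+\varepsilon_j)<4$, induction on (6.2) shows that $\kappa$ at any node is at most four times its number of leaves. At depth $j$ this is at most $4\theta^jm$. At the root we obtain
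$$\gamma\le1+2\sqrt m\,\sum_{j\ge0}\big(2(j+1)^2\big)^A\theta^{j/2}\le C(c,\theta)\sqrt m .$$
The inequality $\|y\|\le\gamma\|y_B\|$ on the range of $U$ says exactly that $\|U_B^{-1}\|\le\gamma$. $\square$

# Appendix

**Appendix roadmap.**

- Appendix A proves the two lemmas of Section 2.
- Appendix B shows that the constant, the range of $p$ and the real field are all needed.
- Appendix C shows that the GTZ conjecture implies Theorem 1.

## A Missing Proofs in Section 2

*Proof of Lemma 2.1.* Let $P$ be the set of points of the affine subspace that conform to $z$. It is a polyhedron contained in an orthant. So $z$ is a convex combination of vertices of $P$ plus a recession direction, and that direction also conforms to $z$. Draw $\hat z$ from this convex combination. Then $\mathbb E|\hat z_i|\le|z_i|$ for all $i$.

It remains to check that each vertex $x$ is basic. Suppose that another point $x'$ of the subspace were supported inside the support of $x$. Then $x\pm t(x'-x)$ would lie in $P$ for small $t$, and $x$ would not be a vertex. $\square$

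*Proof of Lemma 2.2.* The open convex set $\{x:\sum_i\omega_i|x_i|<\mathsf{OPT}\}$ is disjoint from $L$. Hence some hyperplane contains $L$ and misses this set. The hyperplane avoids the origin, so it has the form $\{x:\langle x,y\rangle=1\}$. Then $y\in L^*$ and $|y_i|\le\omega_i/\mathsf{OPT}$ for all $i$.

For any minimizer $x$ and any certificate $y$,
$$1=\sum_ix_iy_i\le\sum_i\frac{\omega_i|x_i|}{\mathsf{OPT}}=1 .$$
Equality must hold in each term, so $x_iy_i>0$ whenever $x_i\ne0$. $\square$

## B Sharpness

**The constant.** Let $m=ab$, and take the unit flows on $b$ parallel paths of length $a$. Every basic $x$ has $a$ entries equal to one and all others zero. Every basic $y$ has $b$ such entries. So (1.1) with unit weights is an equality for every $p$.

Any $L$ can be written in the form (2.1) with $VV^T=I$. Rescaling $u$ does not change the product $\|x\|\|y\|$. The same examples therefore show that Theorem 1 is sharp.

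**The range of $p$.** Let $L=\{(t+1,t,t-1):t\in\mathbb R\}$. In absolute value, the basic points are
$$(0,1,2),\ (1,0,1),\ (2,1,0)\ \text{ in } L,\qquad (1,1,0),\ (\tfrac12,0,\tfrac12),\ (0,1,1)\ \text{ in } L^* .$$
For $0<p<1$, put $q=2^p$, $l=(1,2-q,1)$ and $w=(q,2-q,q)$. Both minima in (1.1) equal $2$, while $\sum_il_iw_i=4-q(2-q)<4$.

**The field.** Let $z_1,z_2,z_3\in\mathbb C$ form an equilateral triangle of side one, and let $L=\{(t-z_i)_{i\le3}:t\in\mathbb C\}$. Every basic point of $L$ and of $L^*$ has two entries of modulus one and one zero entry. With unit weights, (1.1) would read $4\le3$.

## C Relation to the GTZ Conjecture

Fix $V$ and $u$ as in (2.1). Let $\ell$ and $w$ be the least squared norms of basic points of $L$ and $L^*$. Theorem 1 is the statement $\ell w\le m$.

Connect $N$ copies of this piece in parallel:
$$\widehat E=\big\{(V^Th_1,\dots,V^Th_N):\ \langle h_1,u\rangle=\dots=\langle h_N,u\rangle\big\}\subseteq\mathbb R^{Nm}.$$
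This subspace has dimension $N(n-1)+1$. Let $S$ be a set of that many coordinates such that restriction to $S$ is injective on $\widehat E$.

In each copy, the selected columns together with $u$ must span $\mathbb R^n$. By counting, one copy, say the first, has $n$ selected columns $B$, and every other copy has $n-1$. The selected coordinates are independent functionals on $\widehat E$, so $B$ is a basis.

Let $x=V_B^{-1}u$, and define $h_1$ by $V_B^Th_1=x/\|x\|^2$. Then $\langle h_1,u\rangle=1$. For $j>1$, choose $h_j$ orthogonal to the selected columns of copy $j$, with $\langle h_j,u\rangle=1$. Each such $V^Th_j$ is a basic point of $L^*$.

The resulting vector $y\in\widehat E$ satisfies $\|y_S\|^2=1/\|x\|^2\le1/\ell$ and $\|y\|^2\ge(N-1)w$. This holds for every admissible $S$, so the GTZ conjecture for $\widehat E$ forces
$$(N-1)\,\ell w\le Nm .$$
Letting $N\to\infty$ gives $\ell w\le m$. Any real violation of Theorem 1 would thus have refuted the conjecture.
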